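# How Many Bits of the State Does an Asymmetric Critic Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A temporal difference critic that sees only the agent state is biased by aliasing, whereas a critic that also sees the environment state is not. We study the range between these cases, in which the critic receives a privileged signal with $L$ possible values. For an effective horizon $H$, we prove that the worst-case bias of the one-step natural policy gradient under the best signal is of order $\sqrt H\min(1,H/L^2)$. Reducing this bias to a small fraction $\varepsilon$ of its unaided level therefore takes $\frac12\log_2(H/\varepsilon)+O(1)$ bits, whatever the number of states. This rate requires noise: functions of the state only achieve the square root of the reduction. Signals with memory do not improve the rate. Finally, with far fewer than $\sqrt H$ values, the actor can converge to the worst policy however the signals are chosen.

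## 1. Introduction

An agent in a partially observable environment usually acts on an agent state, a summary of its past that is updated after each observation. When this summary merges situations with different futures, temporal difference (TD) learning converges to the wrong values. This aliasing bias enters the guarantees of natural actor-critic algorithms (Cayci et al., 2024), and it can lead the actor far from the best policy that it can represent (Gözel, 2026).

Asymmetric actor-critic algorithms show the environment state to the critic during training (Pinto et al., 2018; Baisero & Amato, 2022). Lambrechts et al. (2025) justified this practice by comparing two finite-time bounds, of which only the symmetric one has an aliasing term. Ebi et al. (2026) then allowed arbitrary privileged signals, and proved that each of them gives an unbiased gradient when the critic is exact and sees the whole history. For a bootstrapped critic with an agent state, a partial signal generally leaves some bias.

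In this work, we ask how much of the state is needed to remove that bias. We give the critic a signal with $L$ values, and determine up to constants the worst-case bias under the best such signal. The answer depends on the horizon but not on the number of states. The upper bound comes from a new randomized quantizer, whose error propagates through bootstrapping only at second order. The lower bounds hold for all signals, including those designed with full knowledge of the environment.

The closest earlier results concern state aggregation, since a signal defines a soft aggregation in the sense of Singh et al. (1995). The general guarantees are linear in the approximation error (Tsitsiklis & Van Roy, 1996; Van Roy, 2006; Russo, 2020; Li & Bertsekas, 2025). When states are grouped into $L$ bins of similar value (Bertsekas, 2018), the value error is $O(H^2/L)$ in the supremum norm, and $O(H^{3/2}/L)$ by the on-policy argument of Tsitsiklis & Van Roy (1999). We obtain $O(H^2/L^2)$ for the values used by the actor. This is smaller in the whole range $L\gg\sqrt H$ where the earlier bounds are informative, and we show that it is optimal. Second-order errors are known for the eigenvalues of aggregated reversible chains (Djurdjevac et al., 2012), but our upper bounds assume neither reversibility nor smoothness.

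Section 2 fixes the notation, and Section 3 describes the algorithm. Section 4 states the results, and Section 5 lists the questions that remain open. All proofs are in the appendices.

## 2. Background

### 2.1. Partially Observable Markov Decision Process

We follow the setting of Lambrechts et al. (2025). A finite partially observable Markov decision process (POMDP) has states $S_t$, observations $O_t$, actions $A_t$, rewards $R_t\in[0,1]$ and discount factor $\gamma\in(0,1)$. A finite agent state is updated as $Z_{t+1}\sim U(\cdot|Z_t,A_t,O_{t+1})$. Actions are drawn from a policy with $\pi(a|z)>0$, whose expected discounted return is $J(\pi)$. For a bootstrap timestep $m\ge1$, we write
$$H=\frac1{1-\gamma},\qquad H_m=\frac1{1-\gamma^m}.$$
When $\gamma^m\ge\frac12$, we have $H/m\le H_m\le 2H/m$.

Expectations use the discounted visitation distribution. That is, we run an episode, independently select a time $t$ with probability $(1-\gamma)\gamma^t$, and renumber the timesteps so that this time becomes $0$. The corresponding $L^2$ norm is $\|\cdot\|$, and functions are evaluated at time $0$ unless stated otherwise.

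### 2.2. Asymmetric and Symmetric Q-functions

The pair $(S_t,Z_t)$ is a Markov chain, with value functions $\mathcal Q^\pi(s,z,a)$ and $\mathcal V^\pi(s,z)$. The symmetric Q-function and advantage are
$$Q^\pi(z,a)=\mathbb E[\mathcal Q^\pi(S_0,z,a)\mid Z_0=z],\qquad A^\pi(z,a)=Q^\pi(z,a)-\sum_{a'}\pi(a'|z)Q^\pi(z,a').$$

### 2.3. Privileged Signals

A *signal with $L$ labels* is a distribution $I(\cdot|s,z)$ over $\{1,\dots,L\}$. At each step, the critic receives a fresh draw $Y_t\sim I(\cdot|S_t,Z_t)$, which affects neither the policy nor the environment. The signal is *deterministic* if $Y_t$ is a function of $(S_t,Z_t)$. The symmetric critic corresponds to $L=1$, and the asymmetric critic to $Y_t=S_t$.

For one lower bound, we also allow *signals with memory*. The law of $Y_t$ may then depend on everything that precedes $A_t$ in the episode, including earlier labels.

## 3. Natural Actor-Critic Algorithm

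### 3.1. Informed Critic

The critic is a table indexed by $(y,z,a)$ and trained by $m$-step TD learning. Its target is the unique solution, on entries of positive probability, of
$$\widetilde Q_I(y,z,a)=\mathbb E\Big[\sum_{t<m}\gamma^tR_t+\gamma^m\widetilde Q_I(Y_m,Z_m,A_m)\;\Big|\;Y_0=y,Z_0=z,A_0=a\Big].\tag{1}$$
We set $\widetilde V_I(y,z)=\sum_a\pi(a|z)\widetilde Q_I(y,z,a)\in[0,H]$. We study this fixed point, so the errors below are those that remain with unlimited data.

### 3.2. Natural Policy Gradient

The natural policy gradient $w_*$ (Kakade, 2001) is obtained by regressing $A^\pi$ on the score $\nabla_\theta\log\pi_\theta(a|z)$ (Lambrechts et al., 2025, Theorem 2). The algorithm regresses $\widetilde Q_I-\widetilde V_I$ instead, and obtains $w_I$. As the score ignores the label, $w_I$ depends on the critic only through
$$Q_I(z,a)=\mathbb E[\widetilde Q_I(Y_0,z,a)\mid Z_0=z],\qquad A_I(z,a)=Q_I(z,a)-\sum_{a'}\pi(a'|z)Q_I(z,a').$$
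We define the *value bias* and the *gradient bias* as
$$\epsilon_Q(I)=\|Q_I-Q^\pi\|,\qquad \epsilon_A(I)=\|A_I-A^\pi\|.$$
Since regression is an orthogonal projection, the Fisher norm of $w_I-w_*$ is at most $\epsilon_A(I)$, with equality for tabular softmax policies. For these policies, the algorithm starts from the uniform policy and iterates
$$\pi_{t+1}(a|z)\propto\pi_t(a|z)\exp\big(\eta A_{I_t}(z,a)\big),\tag{2}$$
where $\eta>0$, and $A_{I_t}$ is computed under $\pi_t$ with a signal $I_t$ that may change at every iteration.

## 4. Bias Analysis

We first bound the bias of an arbitrary signal, then optimize the signal, and finally show that the resulting rates cannot be improved.

### 4.1. Upper Bound for an Arbitrary Signal

Let $\widehat V=\mathbb E[\mathcal V^\pi\mid Y_0,Z_0]$ be the best prediction of the value from the inputs of the critic. We define the *prediction error* and the *round-trip error* as
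$$\epsilon_{\rm pred}=\|\mathcal V^\pi-\widehat V\|,\qquad \epsilon_{\rm trip}=\big\|\mathcal V^\pi-\mathbb E[\widehat V\mid S_0,Z_0]\big\|.$$

**Theorem 1 (Bias of an informed critic).** *For any POMDP, agent state, policy, signal and $m\ge1$, let $\epsilon_{\rm sig}=\min(\epsilon_{\rm pred},\sqrt{H_m}\,\epsilon_{\rm trip})$. Then*
$$\epsilon_A(I)\le3\gamma^{m/2}\epsilon_{\rm sig},\qquad \epsilon_Q(I)\le3\gamma^{m/2}\sqrt{H_m}\,\epsilon_{\rm sig}.$$
*Moreover, $\epsilon_A(I)\le3H/\sqrt{H_m}$ and $\epsilon_Q(I)\le H$.*

See Appendix A for the proof. The first argument of the minimum gives a bound of the classical kind. The second shows that label noise is harmless as long as it averages out in each state. For deterministic signals the two errors coincide, so only noisy signals can benefit.

### 4.2. Upper Bound for the Best Signal

**Theorem 2 (Second-order signals).** *For any POMDP, agent state, policy and $L\ge2$, there is a signal with $L$ labels such that*
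$$\epsilon_{\rm trip}\le\frac{7H}{(L-1)^2}.$$
*There is also a deterministic signal with $L$ labels such that $\epsilon_{\rm pred}\le H/(2L)$.*

See Appendix B for the proof. The signal rounds $\mathcal V^\pi$ at random to one of the two neighboring nodes of a grid. Such rounding is unbiased on any grid, which is the principle of dual quantization (Pagès & Wilbertz, 2012). The new ingredient is a grid whose nodes are also the centroids of their labels, as in Lloyd (1982), up to a root mean square error of order $L^{-2}$. It exists for every distribution of values, however irregular.

### 4.3. Lower Bounds for All Signals

**Theorem 3 (Unavoidable bias).** *There is an absolute constant $c>0$ with the following property. Let $\gamma\ge0.99$ and $L\ge1$. Each statement below holds for some finite POMDP, with the last observation as agent state and the uniform policy.*

*(a) For $m=1$, every signal with $L$ labels, even with memory, has $\epsilon_A\ge c\sqrt H\min(1,H/L^2)$.*

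*(b) For $m=1$, every deterministic signal with $L$ labels has $\epsilon_A\ge c\sqrt H\min(1,\sqrt H/L)$.*

*(c) For a given $m$ with $\gamma^m\ge\frac12$, every signal with $L$ labels has $\epsilon_Q\ge cH\min(1,H_m/L^2)$.*

Part (a) is proved in Appendix C, and parts (b) and (c) in Appendix D. Theorems 1–3 together give the main result.

**Corollary 4 (Minimax bias).** *Let $\gamma\ge0.99$, $\gamma^m\ge\frac12$ and $L\ge1$. Take the infimum over signals with $L$ labels, and then the supremum over POMDPs, agent states and policies. Up to absolute constants, the bias is as follows.*

| Bias | Signals | Minimax rate |
|---|---|---|
| $\epsilon_A$, for $m=1$ | randomized, with or without memory | $\sqrt H\,\min(1,\,H/L^2)$ |
| $\epsilon_A$, for $m=1$ | deterministic | $\sqrt H\,\min(1,\,\sqrt H/L)$ |
| $\epsilon_Q$ | randomized | $H\min(1,\,H/(mL^2))$ |

### 4.4. Lower Bound for the Natural Actor-Critic

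Below the threshold $L\asymp\sqrt{H_m}$, the bias can reverse the direction of learning during the whole run.

**Theorem 5 (Failure below the threshold).** *Let $1\le L\le10^{-5}\sqrt{H_m}$. There is a POMDP with two actions, three observations and at most $15\sqrt{H_m}+2$ states, in which the best and worst returns differ by at least $H/10$, and in which the following holds with the last observation as agent state.*

- *For every sequence of signals with $L$ labels, the returns of iteration (2) converge geometrically to the worst return.*
- *With $Y_t=S_t$, they converge geometrically to the best return.*

See Appendix E for the proof. No attempt was made to optimize the constants.

### 4.5. Discussion

Without a signal, the worst-case gradient bias is of order $\sqrt H$. For small $\varepsilon$, reducing it to $\varepsilon\sqrt H$ takes $\frac12\log_2(H/\varepsilon)+O(1)$ bits. A deterministic signal needs $\frac12\log_2(H/\varepsilon^2)+O(1)$ bits. The value bias depends on $m$ and $L$ only through $mL^2$, so one more bit is worth a bootstrap that is four times longer.

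The threshold has a simple interpretation. A value function behaves like a martingale with range $H$ over about $H$ steps, so it can afford a variance of order $H$ per step. Rounding to $L$ levels spends a variance of order $(H/L)^2$ per step. The fraction $H/L^2$ of the budget is then unavailable for representing the effect of the actions.

These results also bear on signal selection. One criterion of Ebi et al. (2026) is the gain in return prediction, whose analogue here is $\epsilon_{\rm pred}$. This error is always minimized by some deterministic signal, because assigning each state to its nearest centroid cannot increase it. By Theorems 1–3, the gradient bias of that signal can exceed the optimum by a factor of order $L/\sqrt H$.

The signal of Theorem 2 is built from $\mathcal V^\pi$ and the visitation distribution. Like a best function approximation, it describes what an alphabet of a given size can achieve, and it does not come with a learning procedure. The lower bounds grant the designer the same knowledge.

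## 5. Conclusion

We determined how the aliasing bias decays between the symmetric and the asymmetric critic. About half the logarithm of the horizon, in bits, is necessary and sufficient to start removing it. Beyond that point, randomization doubles the benefit of each bit. We have not determined the exact gradient bias for $m>1$, nor the exact value bias of deterministic signals and of signals with memory. Learning a signal with small round-trip error from data is another natural next step.

## A. Proof of the Upper Bound for an Arbitrary Signal

### A.1. Basic Identities

Let $\beta=\gamma^m$, $\mathcal V=\mathcal V^\pi$ and $e=\widetilde V_I-\mathcal V$. Let $W_t=(S_t,Z_t,Y_t)$. For a signal with memory, let $W_t$ be instead the whole episode up to $Y_t$. In both cases, $W_t$ is a Markov chain, and $A_0$ is independent of $W_0$ given $Z_0$. For bounded functions of $W$, write
$$f_t=f(W_t),\quad \langle f,g\rangle=\mathbb E[f_0g_0],\quad Tf=\beta\,\mathbb E[f_m\mid W_0=\cdot\,],\quad \mathcal E(f)=\langle f,(1-T)f\rangle .$$

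Let $\nu$ be the law of $W$ at one of the first $m$ times $t$ of an episode, chosen with probability proportional to $\gamma^t$. Shifting the geometric series by $m$ steps gives
$$\mathbb E f_0-\beta\,\mathbb E f_m=(1-\beta)\nu(f).\tag{3}$$
Applied to $f^2$, this yields $\beta\,\mathbb Ef_m^2\le\|f\|^2$, hence $\|T\|\le1$. It also yields
$$2\mathcal E(f)=\beta\,\mathbb E(f_m-f_0)^2+(1-\beta)\big(\|f\|^2+\nu(f^2)\big).\tag{4}$$
This is the discounted form of an identity of Ollivier (2018) and Liu & Olshevsky (2021). It shows that $\sqrt{\mathcal E}$ is a norm and that $\|f\|^2\le2H_m\mathcal E(f)$.

The function $r_m=(1-T)\mathcal V$ is the expected $m$-step discounted reward, and it lies in $[0,H/H_m]$. Averaging (1) over the action shows that
$$\langle g,(1-T)e\rangle=0\quad\text{for every function } g \text{ of }(y,z).\tag{5}$$
Taking $g=\widetilde V_I-H/2$ gives
$$\mathcal E(e)=-\langle\mathcal V-H/2,(1-T)e\rangle.\tag{6}$$
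Finally, let $\Gamma X=\mathbb E[X|Z_0,A_0]-\mathbb E[X|Z_0]$. This orthogonal projection annihilates every function of $W_0$. Averaging (1) over the label shows that
$$Q_I-Q^\pi=\beta\,\mathbb E[e_m\mid Z_0,A_0],\qquad A_I-A^\pi=\beta\,\Gamma e_m.\tag{7}$$

### A.2. Proof of Theorem 1

Let $u=\widetilde V_I-\widehat V$, $p=\mathcal V-\widehat V$ and $b=\mathbb E[p|S_0,Z_0]$. Then $e=u-p$, $\|p\|=\epsilon_{\rm pred}$, and $\|b\|=\epsilon_{\rm trip}\le\epsilon_{\rm sig}$. By (5), $\mathcal E(u)=\langle u,(1-T)p\rangle$. We bound this quantity in two ways.

First, $\|T^*\|\le1$ gives $\|(1-T^*)u\|^2\le2\mathcal E(u)$. By Cauchy–Schwarz, $\mathcal E(u)\le2\|p\|^2$.

Second, $\langle u,p\rangle=0$, and $Tp=Tb$ because $Y_m$ is a fresh draw given $(S_m,Z_m)$. Therefore
$$\mathcal E(u)=-\langle u,Tb\rangle\le\|u\|\|b\|\le\sqrt{2H_m\mathcal E(u)}\,\|b\|,$$
so that $\mathcal E(u)\le2H_m\|b\|^2$.

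Together, these give $\mathcal E(u)\le2\epsilon_{\rm sig}^2$. Since $Y_m$ is a fresh draw, we may replace $e_m$ by $u_m-b_m$ in (7). Using (4), we obtain
$$\epsilon_Q\le\sqrt\beta\,(\|u\|+\|b\|)\le3\sqrt{\beta H_m}\,\epsilon_{\rm sig},$$
$$\epsilon_A=\beta\|\Gamma(u_m-u_0-b_m)\|\le\sqrt{2\beta\mathcal E(u)}+\sqrt\beta\,\|b\|\le3\sqrt\beta\,\epsilon_{\rm sig}.$$

For the last claims, both $\mathcal E(\mathcal V)=\langle\mathcal V,r_m\rangle$ and $\mathcal E(\widetilde V_I)=\langle\widetilde V_I,r_m\rangle$ are at most $H^2/H_m$. Hence $\mathcal E(e)\le4H^2/H_m$, and
$$\epsilon_A=\beta\|\Gamma(e_m-e_0)\|\le\sqrt{2\mathcal E(e)}\le3H/\sqrt{H_m}.$$
The bound $\epsilon_Q\le H$ holds because $Q_I$ and $Q^\pi$ lie in $[0,H]$. ∎

## B. Proof of the Upper Bound for the Best Signal

**Lemma B.1 (Unbiased rounding to approximate centroids).** *Let $V$ take finitely many values in $[0,1]$, and let $L\ge2$. There are a channel from $V$ to $Y\in\{1,\dots,L\}$ and real nodes $x_j$ such that*
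$$\mathbb E[x_Y|V]=V,\qquad \big\|\mathbb E[V|Y]-x_Y\big\|\le\frac7{(L-1)^2}.$$

*Proof.* We may assume that $V$ is not constant. Let $G(t)=\min(t,1-t)^{2/3}$, so that
$$\kappa:=\int_0^1\frac1G=6\cdot2^{-1/3},\qquad\int_0^1(G')^2=\tfrac83\cdot2^{-1/3}.$$
Set $\tau=\kappa/(L-1)^2$.

*Construction of the grid.* Let $x_1=\min V$. Given $x_j<\max V$ and a candidate $x_{j+1}>x_j$, define
$$\rho_j=\min\Big(1,\frac{(V-x_j)_+}{x_{j+1}-x_j}\Big),\quad P_j=1-\mathbb E\rho_j\in(0,1),\quad u_j=(x_{j+1}-x_j)\,\mathbb E[\rho_j(1-\rho_j)].$$
Both $P_j$ and $u_j$ are continuous in $x_{j+1}$. For $x_{j+1}$ close to $x_j$, we have $u_j=0<\tau G(P_j)$. As $x_{j+1}\to\infty$, we have $u_j\to\mathbb E(V-x_j)_+>0$ and $G(P_j)\to0$. We can thus choose $x_{j+1}$ such that
$$u_j=\tau G(P_j).\tag{8}$$
The construction stops at the first node $x_J\ge\max V$.

Set $\rho_0=1$ and $P_0=0$. Let $\phi_j=\rho_{j-1}-\rho_j\ge0$ and $p_j=\mathbb E\phi_j=P_j-P_{j-1}$. When $V\in[x_j,x_{j+1}]$, we have $\phi_j=1-\rho_j$ and $\phi_{j+1}=\rho_j$. Otherwise, $\rho_j(1-\rho_j)=0$.

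*Number of nodes.* Suppose that $x_{i+1}<\max V$ for some $i\ge1$. For $j\le i$, equation (8) gives
$$\tau\le(x_{j+1}-x_j)\,\frac{\min(p_j,p_{j+1})}{G(P_j)}.$$
If $P_j\le\frac12$, the fraction is at most the integral of $1/G$ over $[P_{j-1},P_j]$. If $P_j>\frac12$, it is at most the integral over $[P_j,P_{j+1}]$. These intervals have disjoint interiors, so the fractions sum to at most $\kappa$. Taking square roots, summing and applying Cauchy–Schwarz yields
$$i^2\tau\le(x_{i+1}-x_1)\kappa<\kappa .$$
Hence $i\le L-2$, and the construction stops with $J\le L$.

*The channel.* Set $\rho_J=0$, $P_J=1$ and $u_0=u_J=0$, so that (8) holds for $0\le j\le J$. Draw $Y=j$ with probability $\phi_j$. Linear interpolation gives $\mathbb E[x_Y|V]=V$. Splitting at $x_j$ gives
$$\mathbb E[(V-x_j)\phi_j]=u_j-u_{j-1}=\tau\big(G(P_j)-G(P_{j-1})\big).$$
By Cauchy–Schwarz on each interval $[P_{j-1},P_j]$,
$$\big\|\mathbb E[V|Y]-x_Y\big\|^2=\tau^2\sum_{j:\,p_j>0}\frac{(G(P_j)-G(P_{j-1}))^2}{P_j-P_{j-1}}\le\tau^2\int_0^1(G')^2=\frac{48}{(L-1)^4}.\qquad∎$$

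*Proof of Theorem 2.* For each $z$, apply the lemma to the law of $\mathcal V/H$ given $Z_0=z$, and call the nodes $x_{j,z}$. Unbiasedness gives
$$\mathcal V-\mathbb E[\widehat V|S_0,Z_0]=\mathbb E[Hx_{Y_0,Z_0}-\widehat V\mid S_0,Z_0],$$
whose norm is at most $7H/(L-1)^2$ by Jensen's inequality. For the deterministic signal, split $[0,H]$ into $L$ equal intervals and report the one containing $\mathcal V$. ∎

## C. Proof of the Lower Bound for Signals with Memory

We prove Theorem 3(a), with $m=1$ and $H\ge100$.

**The corridor.** Let $\sigma=5/\sqrt H\le\frac12$, let $n=2k+1\ge320L$, and let $\delta=2\sigma/n$. The state is a multiple of $\delta$ and starts at $0$. The actions are $j\delta$ for $|j|\le k$. While $|s|<1$, the observation is Dark and the action is added to the state. States with $|s|\ge1$ are absorbing and observed exactly. Thus $|s|\le\frac32$ throughout. The reward is $\frac12+\frac s4$.

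Under the uniform policy, the state is a martingale, so $\mathcal V=\frac H2+\frac H4S$. Define
$$X=\tfrac4H\big(\widetilde V_I-\tfrac H2\big),\qquad f=X-S=\tfrac4He,\qquad \Delta=S_1-S_0,\qquad\xi=f_1-f_0.$$
At an absorbing state, equation (1) involves only that state, so $f=0$ there.

**Step 1: the gradient bias controls $\mathcal E(f)$.** Episodes start at $0$, so (3) gives $\mathbb E[S_0f_0]=\gamma\mathbb E[S_1f_1]$. By (6),
$$\mathcal E(f)=-\mathbb E[S_0f_0]+\gamma\mathbb E[S_0f_1]=-\gamma\mathbb E[\Delta f_1].$$
The increment $\Delta$ is a function of $(Z_0,A_0)$, with $\mathbb E[\Delta|W_0]=0$ and $|\Delta|\le\sigma$. Thus (7) gives
$$\tfrac H4\,\mathcal E(f)=\mathbb E[\Delta\,(A^\pi-A_I)]\le\sigma\epsilon_A.\tag{9}$$

**Step 2: a convex function adapted to the labels.** Let $C$ be the union of $\{|x|\ge1\}$ and the at most $L$ values that $X$ takes in the dark. Then $X\in C$ always. Let
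$$\ell=\frac1{8L},\qquad\omega(x)=\min(\operatorname{dist}(x,C),\ell),$$
and define $\Psi$ by $\Psi''=\omega^2$ and $\Psi(0)=\Psi'(0)=0$. On each of $[0,\frac12]$ and $[-\frac12,0]$, we have $\omega=\ell$ on a set of length at least $\frac14$. Hence $\Psi(x)\ge\ell^2/8$ for $|x|\ge1$.

In the dark, $\Delta$ has variance $v=\sigma^2(1-n^{-2})/3\ge8/H$. Applying (3) to $S^2$ gives
$$\gamma v\Pr(Z_0=\text{Dark})=(1-\gamma)\mathbb ES_0^2\le\frac9{4H}.$$
So $S_0$ is absorbing with probability at least $\frac12$, and $\mathbb E\Psi(S_0)\ge\ell^2/16$.

We now bound from both sides the expectation of the remainder
$$\Lambda=\Psi(X_1)-\Psi(X_0)-\Psi'(X_0)(X_1-X_0).$$

**Step 3: lower bound on the remainder.** We have $X_1-X_0=\Delta+\xi$. Equation (5) with $g=\Psi'(X)$, together with $\mathbb E[\Delta|W_0]=0$, gives
$$\gamma\mathbb E[\Psi'(X_0)(X_1-X_0)]=(1-\gamma)\mathbb E[\Psi'(X_0)f_0].$$
Applying (3) to $\Psi(X)$ then yields
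$$\gamma\mathbb E\Lambda=(1-\gamma)\big(\mathbb E[\Psi(X_0)-\Psi'(X_0)f_0]-\nu(\Psi(X))\big).$$
Since $\Psi''\le\ell^2$, we have $\Psi(X_0)-\Psi'(X_0)f_0\ge\Psi(S_0)-\ell^2f_0^2/2$. Under $\nu$, we have $X=f$, so $\Psi(X)\le\ell^2f^2/2$. Therefore
$$\gamma\mathbb E\Lambda\ge\frac{\ell^2}{16H}-\frac{\ell^2}2(1-\gamma)\big(\|f\|^2+\nu(f^2)\big).\tag{10}$$

**Step 4: upper bound on the remainder.** If $S_0$ is absorbing, then $\Lambda=0$. Otherwise, let $\Omega=\int_{X_0-\sigma}^{X_0+\sigma}\omega^2$. The remainder $\Lambda$ is the integral of $|X_1-x|\,\omega(x)^2$ between $X_0$ and $X_1$, and $|X_1-X_0|\le\sigma+|\xi|$. Splitting this integral at distance $\sigma$ from $X_0$ gives
$$\Lambda\le(\sigma+|\xi|)\Omega+\tfrac12\ell^2\xi^2\le2\sigma\Omega+3\ell^2\xi^2,$$
where the second inequality uses $\Omega\le2\sigma\ell^2$ in the case $|\xi|>\sigma$.

Since $X_1\in C$, we have $\omega(X_0+\Delta)\le|\xi|$. The $n$ intervals of length $\delta$ centered at the points $X_0+j\delta$ tile $[X_0-\sigma,X_0+\sigma]$, and $\omega$ is $1$-Lipschitz. Hence $\Omega\le2\sigma(2\mathbb E[\xi^2|W_0]+\delta^2/2)$, and
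$$\mathbb E\Lambda\le(8\sigma^2+3\ell^2)\,\mathbb E\xi^2+2\sigma^2\delta^2.\tag{11}$$

**Conclusion.** Combining (4), (10) and (11) gives
$$\frac{\ell^2}{16H}\le2(8\sigma^2+3\ell^2)\,\mathcal E(f)+2\sigma^2\delta^2.$$
As $\delta\le\ell/40$, the last term is at most $\ell^2/(32H)$. Thus $\mathcal E(f)\ge1/(64(12800L^2+3H))$, and (9) gives
$$\epsilon_A\ge\frac{H^{3/2}}{1280\,(12800L^2+3H)}.\qquad∎$$

## D. Proof of the Lower Bounds for Memoryless Signals

In this appendix, $\gtrsim$ hides a positive absolute constant, and $\pi$ in numerical expressions is the number.

### D.1. A Random Walk on a Ring

Assume $\beta=\gamma^m\ge\frac12$. Let $n=2k+1\ge3$, $q=\lceil4\sqrt{H_m}\rceil\le5\sqrt{H_m}$ and $N=nq$. On $\mathbb Z_N$ with the uniform measure, define
$$h(s)=\cos(2\pi s/N),\qquad Mf(s)=\frac1n\sum_{|j|\le k}f(s+j).$$
Then $Mh=\lambda h$, and $1-\cos x\le x^2/2$ gives $0\le1-\lambda\le\pi^2/(6q^2)\le1/(9H_m)$.

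All eigenvalues of $M$ lie in $[-\frac12,1]$. Indeed, they have the form $\sin(nx/2)/(n\sin(x/2))$ with $|x|\le\pi$. Such a value can be negative only if $|x|\ge2\pi/n$, and then the denominator has modulus at least $2$.

At each step, with probability $1/m$, the walk makes a *move* drawn uniformly from $\{-k,\dots,k\}$. Otherwise it stays in place. The reward is $(1+h(s))/2$. For this walk, $h$ has eigenvalue $\lambda_1=1-(1-\lambda)/m\ge1-1/(9H)$, and $\lambda_1^m\ge\lambda$. Therefore
$$\mathcal V=\frac H2+\alpha h,\qquad\alpha=\frac1{2(1-\gamma\lambda_1)}\in[0.45H,\,0.5H].$$
Exactly one move occurs in $m$ steps with probability at least $\frac13$.

The next lemma quantifies the cost of using few values. Part (i) is close to the step-function argument of Kwok et al. (2013), and the proof uses the device of Modica & Mortola (1977).

**Lemma D.1 (Increments of functions with few values).** *Let $S$ be uniform on $\mathbb Z_N$, and let $S'$ result from one move. Draw $F$ and $F'$ conditionally independently, from the same kernel at $S$ and at $S'$, with values in a set $C\subset\mathbb R$ of size at most $L$. For $\varphi\in\{0,h\}$, let*
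$$D_\varphi=\mathbb E\big(F'-\varphi(S')-F+\varphi(S)\big)^2.$$
*Then (i) $\operatorname{Var}F\le11LqD_0$, and (ii) if $N\ge100L$, then $\sqrt{D_h}\ge\min\big(\frac1{10q},\frac1{28L}\big)$.*

*Proof.* Write $D=D_\varphi$, $f(s)=\mathbb E[F|S=s]-\varphi(s)$ and $g=\varphi+Mf$. Conditioning on $(S,F)$ and applying Jensen's inequality gives $\|F-g(S)\|\le\sqrt D$. In particular, $\|\operatorname{dist}(g,C)\|\le\sqrt D$.

The function $\rho(j)=\|f(\cdot+j)-f\|$ is even and subadditive, and $\sum_{j=1}^k\rho(j)\le n\sqrt D/2$ by Jensen's inequality. Averaging $\rho(k)\le\rho(j)+\rho(k-j)$ over $0\le j\le k$ gives $\rho(k)\le2\sqrt D$. Averaging $\rho(k+1)\le\rho(j)+\rho(k+1-j)$ over $1\le j\le k$ gives $\rho(k+1)\le3\sqrt D$. With $\nabla g(s)=g(s+1)-g(s)$, it follows that
$$\|\nabla Mf\|=\rho(n)/n\le5\sqrt D/n.\tag{12}$$

Let $\Phi$ be a primitive of $\operatorname{dist}(\cdot,C)$. The points within distance $t$ of $C$ have measure at most $2Lt$, so $\Phi$ increases by at least $r^2/(4L)$ on any interval of length $r$. Moreover,
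$$|\Phi(y)-\Phi(x)|\le|y-x|\big(\operatorname{dist}(x,C)+|y-x|/2\big).$$
Going around the ring, $g$ crosses its range twice. With $\operatorname{osc}g=\max g-\min g$, summing and applying Cauchy–Schwarz gives
$$\frac{(\operatorname{osc}g)^2}{2L}\le N\|\nabla g\|\Big(\sqrt D+\frac{\|\nabla g\|}2\Big).\tag{13}$$

(i) For $\varphi=0$, equations (12) and (13) give $(\operatorname{osc}g)^2\le20LqD$. Hence
$$\sqrt{\operatorname{Var}F}\le\sqrt D+\tfrac12\operatorname{osc}g\le\sqrt{11LqD}.$$

(ii) For $\varphi=h$, suppose that $\sqrt D\le1/(10q)$. Then $N\|\nabla Mf\|\le\frac12$, so $\operatorname{osc}Mf\le\frac14$. Since $\operatorname{osc}h\ge\frac32$, we get $\operatorname{osc}g\ge1$. Also, $N\|\nabla g\|\le2\pi+\frac12\le7$. By (13),
$$\sqrt D\ge\frac1{14L}-\frac7{2N}\ge\frac1{28L}.\qquad∎$$

### D.2. Proof of Theorem 3(b) and 3(c)

Take $n\ge100L$ and a uniform initial state. The actions are $-k,\dots,k$, and each action is executed as a move with probability $1/m$. The observation is the state or Dark, each with probability $\frac12$. Under the uniform policy, the state follows the walk above.

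Let $\bar e(s)=\mathbb E[e_0|S_0=s]$. Apply Lemma D.1(ii) to $F=(\widetilde V_I(Y,\text{Dark})-H/2)/\alpha$, with $Y\sim I(\cdot|S,\text{Dark})$. This gives
$$\alpha^2D_h\gtrsim H^2\min(1/H_m,\,1/L^2).\tag{14}$$

**Part (c).** Restrict the first term of (4) to the event that $Z_0=Z_m=\text{Dark}$ and exactly one move occurs. This gives $\mathcal E(e)\gtrsim\alpha^2D_h$.

The pair $(W_0,W_m)$ is exchangeable, so $T$ is self-adjoint. By (6),
$$\mathcal E(e)=-\alpha(1-\beta\lambda_1^m)\langle h,\bar e\rangle,\qquad\text{where } 0<1-\beta\lambda_1^m\le2/H_m.$$
With (14), this gives $|\langle h,\bar e\rangle|\gtrsim H\min(1,H_m/L^2)$.

The variable $h(S_0)\mathbf 1\{Z_0\ne\text{Dark}\}$ is a function of $Z_0$ with norm at most $1$. Taking its inner product with the first identity of (7) gives
$$\epsilon_Q\ge\tfrac12\beta\lambda_1^m|\langle h,\bar e\rangle|\gtrsim H\min(1,H_m/L^2).$$

**Part (b).** Let $m=1$. When the state $s$ is observed, (7) reads $(Q_I-Q^\pi)(s,a)=\gamma\bar e(s+a)$. Taking the variance over $a$, and using that the eigenvalues of $M$ are at least $-\frac12$, we obtain
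$$\epsilon_A^2\ge\frac{\gamma^2}2\langle\bar e,(1-M^2)\bar e\rangle\ge\frac{\gamma^2}4\langle\bar e,(1-M)\bar e\rangle.$$

By (1), $e=\gamma M\bar e(s)$ when $s$ is observed. As the signal is deterministic, $e$ equals a function $e_{\rm d}(s)$ in the dark. Averaging the two cases gives $e_{\rm d}=(2-\gamma M)\bar e$. Hence
$$\alpha^2D_h=2\langle e_{\rm d},(1-M)e_{\rm d}\rangle\le18\langle\bar e,(1-M)\bar e\rangle.$$
With (14), this gives $\epsilon_A^2\gtrsim\min(H,H^2/L^2)$. ∎

## E. Proof of the Lower Bound for the Natural Actor-Critic

The hypothesis of Theorem 5 implies $H_m\ge10^{10}$, so $\gamma\ge\beta\ge0.99$.

**The environment.** Take the ring of Appendix D.1 with $n=3$. Its moves are now drawn by the environment regardless of the action, and all its states are observed as Dark. Add two observed states: an initial state Start with reward $0$, and an absorbing state Gold with reward $1$. At Start, there are two actions:

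- Right enters the ring with density $1+h/2$ relative to the uniform law.
- Left leads to Gold with probability $\frac15$, and otherwise enters the ring with density $1-h/2$.

Only the action at Start affects the return, and
$$Q^\pi(\text{Start},\text{Right})-Q^\pi(\text{Start},\text{Left})=\gamma(0.45\alpha-0.1H)\ge H/10.$$
With $Y_t=S_t$ the critic is exact, so (2) gives $\pi_t(\text{Left}|\text{Start})\le\exp(-\eta tH/10)$.

Now fix any policy and any signal with $L$ labels. Let $F=\widetilde V_I(Y,\text{Dark})$, and let $\bar v$ and $\varsigma$ be its mean and standard deviation when the state is uniform on the ring. Call a law on the ring *tilted* if its density is $1+\theta h$ with $|\theta|\le\frac12$. Tilted laws are preserved by mixtures and by the walk. Under any of them, the mean of $F$ is within $\varsigma/2$ of $\bar v$.

Conditioned on Dark, the visitation distribution is the discounted visitation distribution of the ring started from a tilted law. The Dark entries of (1) therefore solve the TD equation of this ring alone. In the next two steps, we apply (3)–(5) to that process.

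**Step 1: the critic is almost constant on the ring.** Let $f=F-\bar v$. Both $r_m$ and $(1-\beta)\bar v$ lie in $[0,H/H_m]$, and the visitation density lies in $[\frac12,\frac32]$. By (5),
$$\mathcal E(f)=\langle f,r_m-(1-\beta)\bar v\rangle\le\sqrt{3/2}\;\varsigma H/H_m.$$
Restricting (4) to exactly one move gives $\mathcal E(f)\ge D_0/24$. By Lemma D.1(i), $\varsigma^2\le264Lq\,\mathcal E(f)$. Since $q\le5\sqrt{H_m}$, we obtain
$$\varsigma\le1700\,LH/\sqrt{H_m}\le H/50.$$

**Step 2: its level is well below $H$.** Equations (3) and (5) with $g=1$ give $\nu(e)=0$. The state has a tilted law under $\nu$, so
$$\bar v\le\frac H2+\frac\alpha4+\frac\varsigma2\le\frac{5H}8+\frac\varsigma2.$$

**Step 3: the critic prefers the wrong action.** After either action, the state at time $m$ has a tilted law, given that it is on the ring. The critic equals $H$ at Gold. The expected bootstrapped value after Left thus exceeds the one after Right by at least
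$$\frac H5+\frac45\Big(\bar v-\frac\varsigma2\Big)-\Big(\bar v+\frac\varsigma2\Big)\ge\frac{3H}{40}-\varsigma\ge0.055H.$$
The discounted sums of the first $m$ rewards differ by at most $H/H_m$. Hence
$$Q_I(\text{Start},\text{Left})-Q_I(\text{Start},\text{Right})\ge0.055\beta H-H/H_m\ge H/20.$$
This holds for every policy and every signal with $L$ labels. Iteration (2) therefore gives $\pi_t(\text{Right}|\text{Start})\le\exp(-\eta tH/20)$, and $J(\pi_t)$ converges geometrically to the worst return. ∎
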